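# CLOSING THE REALIZATION GAP: OPTIMAL CONVEX COVERS OF BINARY HIDDEN MARKOV LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A certificate of quantum memory advantage must bound the error of all classical models of a given size. A recent certificate does this for two-state hidden Markov models by covering them with polytopes, but its refinements converge to a strictly larger set, with no known rate. We construct covers whose error floor is within $\varepsilon$ of the true total-variation distance for every target, and determine how many cells this requires. For binary edge-emitting models with a fixed number $d\ge2$ of states, horizon $n\ge3d$ and $\varepsilon$ below a constant depending on $d$, the smallest target-independent convex cover with this guarantee has
$$\Theta_d\big(n^{d^2/2}\,\varepsilon^{-(d^2+d-1)/2}\big)$$
cells. No mixing, stationarity or positivity is assumed. For two states the construction is explicit, and it runs in time polynomial in $n$ and $1/\varepsilon$ on rational quantum generators of fixed dimension. We also give qubit laws whose recurrence floors tend to zero while their distance from all two-state models tends to one.

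## 1 INTRODUCTION

When a target distribution is far from every classical model with a given state budget, can a fixed family of linear programs always prove it? A sound certificate never reports a false memory gap. A complete one also finds every true gap, up to a chosen tolerance.

Anonymous (2026) gives a sound certificate for two-state edge-emitting hidden Markov models (HMMs). It covers the coefficients of a shared recurrence by cells, bounds the distance to each cell by linear programming, and reports the weakest bound. Proposition 2 of that paper shows that refinement converges, uniformly over targets, to the distance from a recurrence set. It gives no rate, and Proposition 4 there shows that the limit set contains laws that no two-state HMM generates. Quantitative certification for more states is left open.

We keep the format of that certificate and replace its cells. The new floors converge to the distance from the HMM class itself, for every fixed state budget. Their number of cells is optimal among target-independent convex covers, jointly in horizon and tolerance, for $n\ge3d$ and small $\varepsilon$ (Theorem 4). For two states the order is $n^2\varepsilon^{-5/2}$.

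Two scales explain the count. The dynamics have $d^2$ observable parameters, which must be resolved to $\sqrt{\varepsilon/n}$. The initial state has $d-1$, which need only be resolved to $\sqrt\varepsilon$. The upper bound separates these scales uniformly over the class, including models that do not mix or are not identifiable. The lower bound shows that no other convex shapes do better.

Completeness can change the answer as much as possible. On an explicit sequence of qubit laws, every refinement of the recurrence certificate gives a floor tending to zero, although the true distance tends to one (Proposition 7).

Our results are mathematical, and we report no experiments. For $d\ge3$ the constants are not explicit.

## 2 EVENT LAWS AND COMPLETE COVERS

Let $\Delta_n$ be the simplex of laws on $\{0,1\}^n$. Write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, also for signed vectors, and let $\mathrm{dist}$ denote TV distance to a set. The class $\mathcal H_d^{(n)}$ consists of the laws
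$$q(w)=\pi B_w\mathbf 1,\qquad B_w=B_{w_1}\cdots B_{w_n},\qquad B_0,B_1\ge0,\quad (B_0+B_1)\mathbf 1=\mathbf 1, \tag{1}$$
with $d\times d$ matrices and any probability row $\pi$. This class is compact.

A *convex cover* is a finite family $\mathcal F$ of convex subsets of $\Delta_n$, called cells, whose union contains $\mathcal H_d^{(n)}$. Its floor is $L_{\mathcal F}(p)=\min_{Q\in\mathcal F}\mathrm{dist}(p,Q)$. We call the cover *$\varepsilon$-complete* if
$$L_{\mathcal F}(p)\le \mathrm{dist}(p,\mathcal H_d^{(n)})\le L_{\mathcal F}(p)+\varepsilon\qquad\text{for all }p\in\Delta_n. \tag{2}$$
Equivalently, every point of every cell lies within $\varepsilon$ of $\mathcal H_d^{(n)}$. Such a cover validates any quantum candidate whose error is more than $\varepsilon$ below the best classical error. Let $N_d(n,\varepsilon)$ be the least size of an $\varepsilon$-complete cover.

For comparison, let $P$ denote prefix probabilities. The recurrence set $E_y^{(n)}$ of Anonymous (2026) contains the laws satisfying
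$$P(uyyv)-tP(uyv)+\delta P(uv)=0\qquad(|u|+|v|\le n-2) \tag{3}$$
for one pair with $0\le t\le2$ and $t-1\le\delta\le t^2/4$. All recurrence floors in that paper are at most $\max_y\mathrm{dist}(p,E_y^{(n)})$.

Throughout, $c,C>0$ and implicit constants depend only on $d$ unless stated otherwise.

## 3 A CERTIFICATE FROM TANGENT CELLS

### 3.1 One linear program gives both endpoints

Suppose $\phi:[-1,1]^k\to\mathcal H_d^{(n)}$ has an affine approximation
$$\mathrm{TV}\big(\phi(\xi),\,a+V\xi\big)\le\rho\qquad\text{for all }\xi, \tag{4}$$
where $a$ has sum one and the columns $v_j$ of $V$ have sum zero. Its *tangent cell* is the polytope
$$Q=\{q\in\Delta_n:\ \mathrm{TV}(q,a+V\xi)\le\rho\text{ for some }\xi\in[-1,1]^k\}.$$

**Proposition 1 (dual floor and physical witness).** The cell $Q$ contains the image of $\phi$ and lies within $2\rho$ of it. For every target $p$ and test $f:\{0,1\}^n\to[0,1]$,
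$$\ell(f):=f\cdot(p-a)-\sum_j|f\cdot v_j|-\rho\ \le\ \mathrm{dist}(p,Q). \tag{5}$$
One linear program and its dual yield $f^\star,\xi^\star$ with $\mathrm{TV}(p,\phi(\xi^\star))\le\ell(f^\star)+2\rho$.

*Proof.* The inclusions follow from (4). A vector $y$ of sum zero satisfies $\frac12\|y\|_1=\max_f f\cdot y$. Applying this to $p-q$ and $q-a-V\xi$ gives (5). Linear programming duality gives $\max_f\ell(f)+\rho=\min_\xi\mathrm{TV}(p,a+V\xi)$. Now apply (4) at a minimizer. □

With rational data, checking (5) takes exact inner products and does not depend on how $f$ was found. The weakest cell of a cover also supplies an actual HMM whose error is within $2\rho$ of the checked floor. No separate fitting stage is needed.

### 3.2 Ten charts suffice for two states

**Proposition 2 (explicit two-state cover).** For all integers $n,M\ge1$, the class $\mathcal H_2^{(n)}$ has an explicit cover by at most $10\lceil\sqrt n\,\rceil^4M^5$ rational tangent cells with $\rho=5/M^2$. It is $10/M^2$-complete.

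A change of hidden basis puts a zero in each row of $[B_0\ B_1]$. This leaves ten families, each with four transition parameters and one initial parameter. In square-root coordinates, the first two derivatives of the law have sizes $O(\sqrt n)$ and $O(n)$, even where probabilities vanish. Appendix A gives the proof.

### 3.3 Checking without listing the words

The programs above, like the recurrence programs, have at least $2^n$ variables. This is avoidable when the target has a small generator.

**Proposition 3 (polynomial-time bracket).** Let $p$ be the length-$n$ law of a binary quantum instrument of fixed dimension, with rational symbol maps and initial state. In deterministic time polynomial in $n$, $1/\varepsilon$ and the input length, one can compute a rational $L$ and a two-state HMM law $q$ with
$$L\le\mathrm{dist}(p,\mathcal H_2^{(n)})\le\mathrm{TV}(p,q)\le L+\varepsilon .$$
The floor $L$ comes with tests for (5) that can be checked exactly in polynomial time.

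The tests are layered automata of polynomial width, constructed in Appendix A.3.

## 4 WHAT COMPLETENESS COSTS

### 4.1 The number of cells has an exact order

**Theorem 4 (optimal complete covers).** For each $d\ge2$ there are $c_d,C_d,\varepsilon_d>0$ such that
$$c_d\,n^{d^2/2}\varepsilon^{-(d^2+d-1)/2}\ \le\ N_d(n,\varepsilon)\ \le\ C_d\,n^{d^2/2}\varepsilon^{-(d^2+d-1)/2} \tag{6}$$
whenever $n\ge3d$ and $0<\varepsilon\le\varepsilon_d$. The upper bound holds for all $n\ge1$ and $0<\varepsilon\le1$, and is attained by rational tangent cells.

The range includes the setting $d=2$, $n=8$ of Anonymous (2026). We derive the two bounds from the next two propositions, which are proved in Appendix B.

### 4.2 One atlas serves every horizon

**Proposition 5 (two-scale atlas).** For each $d$ there is a finite list of cubes $(0,1)^k\times(0,1)^l$, with $k\le d^2$ and $l\le d-1$, having the following property. For every $n$, the cubes carry $C^2$ maps $q(u,t)$ whose images have union $\mathcal H_d^{(n)}$. Along any line with velocity $(\xi,\eta)$,
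$$\|q'\|_1\le C(\sqrt n\,|\xi|+|\eta|),\qquad \|q''\|_1\le C(\sqrt n\,|\xi|+|\eta|)^2. \tag{7}$$

The difficulty is that the hidden basis needed for a nonnegative realization can vary with the initial condition. We write each law as a bounded signed combination of HMM laws that depend only on the observable dynamics. The variables $t$ then enter only through the coefficients.

*Proof of the upper bound in Theorem 4.* Divide each $u$-axis into $M\lceil\sqrt n\,\rceil$ equal intervals and each $t$-axis into $M$. By (7), each chart extends continuously to the closed cube, with values in $\mathcal H_d^{(n)}$. Taylor expansion at the center of a box gives (4) with $\rho=C/M^2$. Round $a$ and $V$ to rationals with the same sums, and enlarge $\rho$ to a rational at most twice as large. This gives at most $Cn^{d^2/2}M^{d^2+d-1}$ cells. By Proposition 1, $M=\lceil C/\sqrt\varepsilon\,\rceil$ suffices. □

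### 4.3 Convex cells cannot be larger

**Proposition 6 (midpoints leave the class).** For each $d\ge2$ there are a closed cube $U\subset\mathbb R^{d^2}\times\mathbb R^{d-1}$ of positive volume and $d$-state HMMs indexed by $z=(s,x)\in U$ with the following property. For all $n\ge3d$ and $z,z'\in U$, their length-$n$ laws satisfy
$$\mathrm{dist}\Big(\frac{q_z+q_{z'}}2,\mathcal H_d^{(n)}\Big)\ge c\,a\,(a+|x-x'|),\qquad a=\min\{1,\sqrt n\,|s-s'|\}. \tag{8}$$
Here $|\cdot|$ is the maximum norm.

Mixing two models creates an extra correlation between past and future. Its size is the product of how well the past distinguishes the models and how well the future does. Only the past sees the initial condition, which accounts for the two different factors in (8).

*Proof of the lower bound in Theorem 4.* Let $\varepsilon<c$, with $c$ from (8). Taking closures preserves $\varepsilon$-completeness, so let $Q$ be a closed cell of an $\varepsilon$-complete cover. Put $S=\{z\in U:q_z\in Q\}$, and assume it is nonempty. By convexity, every pair in $S$ satisfies $a(a+|x-x'|)\le\varepsilon/c$. In particular $a<1$, so $a=\sqrt n\,|s-s'|$.

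Let $\alpha/\sqrt n$ and $\beta$ be the diameters of $S$ in the $s$ and $x$ coordinates. Then $\alpha^2\le\varepsilon/c$. We claim that $\alpha\beta\le8\varepsilon/c$. Take $z_1,z_2$ attaining the first diameter. If $|x_1-x_2|\ge\beta/4$, this pair proves the claim. Otherwise choose $z_3\in S$ with $|x_3-x_1|\ge\beta/2$. It is at least $\beta/4$ from both points in $x$, and at least $\alpha/(2\sqrt n)$ from one of them in $s$. That pair proves the claim.

Consequently,
$$\mathrm{vol}(S)\le n^{-d^2/2}\,\alpha^{d^2-d+1}(\alpha\beta)^{d-1}\le Cn^{-d^2/2}\varepsilon^{(d^2+d-1)/2}.$$
These sets cover $U$, which proves (6). □

## 5 A QUBIT LAW THAT RECURRENCES MISS

The realization counterexamples of Anonymous (2026) are signed mixtures, with an explicit margin of $1/2000$ at horizon three. On qubit laws, the loss of the recurrence certificate can approach one.

**Proposition 7 (a nearly maximal missed gap).** For every sufficiently large $n$, some rational qubit instrument, started in the maximally mixed state, has a length-$n$ law $p_n$ with
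$$\max_y\mathrm{dist}(p_n,E_y^{(n)})\le Cn^{-1/10},\qquad \mathrm{dist}(p_n,\mathcal H_2^{(n)})\ge1-\exp(-n^{1/11}). \tag{9}$$
For each single cut of the word, $p_n$ is also within $Cn^{-1/10}$ of a law whose two sides are independent.

The qubit rotates slowly and is rarely measured. Letting it rotate only after one of the two symbols barely changes the law, yet makes the other symbol obey (3) exactly. Each short block carries a weak rank-three correlation, and this evidence accumulates over many blocks. Appendix C gives the proof.

Both recurrence floors, and every floor based on the rank at a single cut, therefore tend to zero. For fixed $M$, Proposition 2 certifies a floor of at least $1-10/M^2-o(1)$ with $O(n^2)$ cells.

## 6 RELATION TO PRIOR WORK

The comparison problem, the weakest-cell floor and exact checking of dual witnesses come from Anonymous (2026). That paper also uses a complete seven-parameter search as a comparator. Its first-order coupling bound, read at general horizon, gives $O(n^6\varepsilon^{-7})$ cells, compared with the optimal $n^2\varepsilon^{-5/2}$ here. Earlier memory certificates use parameter grids (Budroni et al., 2021) or convergent hierarchies (Vieira et al., 2024). Recent separations treat particular quantum processes (Lumbreras et al., 2026; Slim, 2026). For one fixed rational table, quantifier elimination determines the distance exactly (Basu et al., 2006). Our contribution is the sharp size of a convex cover valid for all targets.

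Linear coordinates for hidden Markov processes are classical; see Huang et al. (2015), and Telek & Horváth (2007) for the count of $d^2$ parameters in arrival processes. Sparse two-state canonical forms are known for such processes (Bodrog et al., 2008; Mészáros et al., 2014). We prove the version needed for arbitrary initial distributions. Proposition 5 uses the cellular Yomdin–Gromov lemma of Binyamini & Novikov (2021) and the maximal-determinant basis used for barycentric spanners (Awerbuch & Kleinberg, 2008).

Second-order enclosures are standard in global optimization (Neumaier, 2004). The scale $\sqrt\varepsilon$ is familiar from piecewise linear approximation (Pottmann et al., 2000), and the midpoint obstruction to convex covers appears in Lubin et al. (2022). The work here lies in making both sides uniform in the horizon on a singular model class. We also use the spectral method of Nagaev (1957). Proposition 3 adapts the likelihood-ratio merging of Feng et al. (2024) to tangent vectors.

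## 7 DISCUSSION

Convex covers can certify the true distance to every fixed HMM state budget, and Theorem 4 gives their cost in cells. Its lower bound concerns covers that work for all targets. A cover adapted to one target may be much smaller, and certificates of other kinds are not constrained by it.

The uniform two-state grid is large at practical tolerances. Since (5) holds cell by cell, refinement can be confined to the weakest cells, but we have not measured the savings. Explicit optimal charts for $d\ge3$ and the growth of the constants with $d$ remain open.

## A THE EXPLICIT CERTIFICATE

### A.1 Derivatives in square-root coordinates

Write $(B_y)_{ij}=b_i(y,j)^2$, where each $b_i\in\mathbb R^{2d}$ is a Euclidean unit vector. Let $q^i$ be the length-$n$ law started in state $i$.

**Lemma A.1.** Along a $C^2$ curve with $\|b_j'\|_2\le\alpha$ and $\|b_j''\|_2\le\beta$ for all $j$,
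$$\|(q^i)'\|_1\le2\alpha\sqrt n,\qquad \|(q^i)''\|_1\le n(5\alpha^2+2\beta).$$

*Proof.* Index a vector $\Psi_k$ by the length-$k$ paths of symbols and states, each entry being the product of the amplitudes $b$ along its path. Then $\Psi_k=V_k\Psi_{k-1}$, where $V_k$ extends a path ending in $j$ by the vector $b_j$. Since $b_j\cdot b_j'=0$,
$$V_k^{\mathsf T}V_k=I,\qquad V_k^{\mathsf T}V_k'=0,\qquad\|V_k'\|\le\alpha,\qquad\|V_k''\|\le\beta .$$
Hence $\|\Psi_k\|_2=1$ and $\|\Psi_k'\|_2^2\le k\alpha^2$. Differentiating twice and unrolling gives
$$\Psi_n''=\sum_{k=1}^nV_n\cdots V_{k+1}\big(2V_k'\Psi_{k-1}'+V_k''\Psi_{k-1}\big).$$
The terms containing $V_k'$ are orthogonal for different $k$. Therefore $\|\Psi_n''\|_2\le2\alpha^2\sqrt{n(n-1)/2}+n\beta\le n(\sqrt2\alpha^2+\beta)$.

The law $q^i$ is a marginal of the entrywise square of $\Psi_n$. By Cauchy–Schwarz, its derivatives have $\ell_1$ norms at most $2\|\Psi_n'\|_2$ and $2\|\Psi_n'\|_2^2+2\|\Psi_n''\|_2$. Finally, $2+2\sqrt2<5$. □

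### A.2 Proof of Proposition 2

*A zero in each row.* Among the compact set of two-state realizations of a law, maximize $g=|(B_0\mathbf 1)_1-(B_0\mathbf 1)_2|$. If $g=0$, the law is iid and has a realization by diagonal matrices. Otherwise, suppose the first row of $[B_0\ B_1]$ is strictly positive, and put
$$G=\begin{pmatrix}1+\tau&-\tau\\0&1\end{pmatrix}.$$
For small $\tau>0$ we have $GB_y\ge0$, and $G^{-1}$ is stochastic. Thus $(\pi G^{-1},GB_yG^{-1})$ is an HMM with the same law. It multiplies $g$ by $1+\tau$, a contradiction. The second row is symmetric. So every law has a realization with a zero in each row.

Label a zero by its symbol and by whether its transition changes the state. Exchanging the states exchanges the labels of the two rows. Hence the ten unordered pairs of labels, with repetition, suffice.

*The charts.* For each pair, take the other three entries of each row to be the squared coordinates of
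$$b(u,v)=\frac{(2u,\,2v,\,1-u^2-v^2)}{1+u^2+v^2},\qquad(u,v)\in[0,1]^2,$$
and take $\pi=(t,1-t)$. These squares range over all probability triples. The ten resulting maps from $[0,1]^5$ therefore have images with union $\mathcal H_2^{(n)}$. Their values and derivatives at rational points are rational.

With $y=(u,v,1)$ we have $b=2y/\|y\|_2^2-(0,0,1)$. On a plane through the origin, identified with $\mathbb C$, the map $y/\|y\|_2^2$ is $1/\bar y$. Since $\|y\|_2\ge1$, a line of speed $\omega$ gives $\|b'\|_2\le2\omega$ and $\|b''\|_2\le4\omega^2$.

*The grid.* Use half-width $h=1/(2M\lceil\sqrt n\,\rceil)$ in the four transition coordinates and $k=1/(2M)$ in $t$. On a segment from a box center to any point of the box, Lemma A.1 applies with $\alpha=2\sqrt2h$ and $\beta=8h^2$. As $q=tq^1+(1-t)q^2$,
$$\|q''\|_1\le56nh^2+16\sqrt2\,kh\sqrt n<20/M^2 .$$
Taylor's formula gives (4) with $\rho=5/M^2$, and Proposition 1 finishes the proof. □

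### A.3 Proof of Proposition 3

Constants here may depend on the instrument's dimension. Take $M=\lceil\sqrt{20/\varepsilon}\,\rceil$, so that $2\rho\le\varepsilon/2$, and fix a cell.

For a prefix $w$, collect in a row $y_w$ the unnormalized quantum state, the row $\pi B_w$ at the cell center, and its five scaled partial derivatives. This row has fixed dimension $K$ and satisfies $y_w=y_\emptyset D_w$ for rational matrices $D_0,D_1$. At length $n$, the seven numbers $p(w),a(w),v_1(w),\dots,v_5(w)$ are fixed linear functions of $y_w$. Trace preservation, positivity and the product rule give
$$\sum_{|w|=j}\|yD_w\|_1\le Cn\|y\|_1\qquad\text{for all rows }y\text{ and }j\le n. \tag{A.1}$$

Build a layered automaton in which each node stores the sum of $y_w$ over the prefixes reaching it. Extend every node by both symbols. Merge children whose normalized rows $y/\|y\|_1$ lie in the same cube of a grid of side $\eta$, placing zero rows in a separate group. Each layer has $O(\eta^{-K})$ nodes. By (A.1), the children in a layer have total norm $O(n)$.

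Consider a test that depends on a child and the remaining suffix. Within each nonzero group, replace it by its average over the children, weighted by $\|y\|_1$. The zero group contributes nothing, so any value can be used there. If the normalized rows in a group were equal, the seven inner products with $p,a,v_j$ would not change. The rows differ by $O(\eta)$, so (A.1) bounds the total change by $O(n^2\eta)$.

After $n$ layers, any test has been replaced by a function of the final node, at cost $O(n^3\eta)$. With $\eta=c\varepsilon/n^3$, the quantity $f\cdot(p-a-V\xi)$ changes by at most $\varepsilon/2$, uniformly in $\xi$.

Solve the program of Proposition 1 over these restricted tests. It has polynomial size. Its entries have polynomial bit length, because each layer multiplies a common denominator by that of $D_0,D_1$. Its solutions satisfy
$$\mathrm{TV}(p,\phi(\xi^\star))\le\ell(f^\star)+2\rho+\varepsilon/2 .$$
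The cell with the least $\ell(f^\star)$ supplies $L$ and $q$. A checker recomputes the node sums from each automaton and evaluates (5). □

## B THE OPTIMAL NUMBER OF CELLS

### B.1 Proof of Proposition 5

We use two published facts. The first is semialgebraic choice: a semialgebraic family of nonempty sets has a semialgebraic selection (van den Dries, 1998, Chapter 6). The second is the following case of the theorem of Binyamini & Novikov (2021).

**Cellular parametrization.** *Every bounded semialgebraic subset of $\mathbb R^N$ is a finite union of images of semialgebraic $C^2$ maps $f$ with bounded derivatives through order two, of the following form. The domain is a product of $N$ factors, each $(0,1)$ or $\{0\}$. The coordinate $f_i$ depends only on the first $i$ variables and is strictly increasing in the $i$th.*

*Observable coordinates.* Given a model, start with the word $v_1=\emptyset$. Keep adding words $v_j=y_jv_{i(j)}$, with $y_j$ a symbol and $i(j)<j$, as long as one enlarges the span of the columns $B_{v_j}\mathbf 1$. This stops with $m\le d$ independent columns, whose span is invariant under $B_0$ and $B_1$. Only finitely many lists of words can occur. Fix one, and consider all models for which its columns are independent and have invariant span.

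Let $W$ be the matrix of these columns. Define $A=(A_0,A_1)$ and $x$ by $B_yW=WA_y$ and $x=\pi W$. With $e_j$ the standard unit columns,
$$P(w)=xA_we_1,\qquad x_1=1,\qquad A_{y_j}e_{i(j)}=e_j\ \ (j\ge2),\qquad(A_0+A_1)e_1=e_1. \tag{B.1}$$
The third condition fixes $m-1$ distinct columns of $A$. These cannot include both $A_0e_1$ and $A_1e_1$, so the last condition determines one more. Thus $A$ lies in an affine space of dimension $m^2$.

*A bounded basis in each fiber.* The attainable pairs $(A,x)$ form a semialgebraic set $Z$. Each nonempty fiber $Z_A$ lies in $[0,1]^m$. It spans $\mathbb R^m$, because varying $\pi$ produces all rows of a matrix $W$ of rank $m$.

Choose $x^{(1)},\dots,x^{(m)}\in Z_A$ whose absolute determinant exceeds half its supremum over $Z_A^m$. Choose models $\theta_i(A)$ producing $(A,x^{(i)})$, recorded by their initial distributions and amplitudes $b$. Both choices can be made semialgebraic in $A$. By Cramer's rule, each $x\in Z_A$ equals $\sum_ic_ix^{(i)}$ with $|c_i|\le2$. The first coordinate gives $\sum_ic_i=1$. By (B.1), at every horizon,
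$$q_{A,x}=\sum_{i=1}^mc_i\,q_{\theta_i(A)}. \tag{B.2}$$

*Smooth charts.* The tuples $(\theta_1(A),\dots,\theta_m(A),c_1,\dots,c_{m-1})$, for $(A,x)\in Z$, form a bounded semialgebraic set that does not depend on $n$. Apply cellular parametrization with the coordinates in this order.

In each chart, the $\theta$ block is an injective semialgebraic function of its own interval variables $u$. Its image has dimension at most $m^2$, so there are at most $m^2$ such variables. There are at most $m-1$ further variables $t$. Equation (B.2) becomes
$$q(u,t)=\sum_ic_i(u,t)\,q_{\theta_i(u)} .$$
Over all lists and charts, these maps have images with union $\mathcal H_d^{(n)}$.

Expand each $q_{\theta_i}$ over its initial state. The resulting scalar coefficients have bounded $C^2$ norm. Lemma A.1 applies to the laws with $\alpha=C|\xi|$ and $\beta=C|\xi|^2$. The product rule gives (7). □

### B.2 The models in Proposition 6

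Let $J$ be the all-ones matrix and $\Lambda=\mathrm{diag}(1,\dots,d)$. Take uniform $\pi$ and the positive matrices
$$B_0=\frac J{2d}+\frac\Lambda{4d^2},\qquad B_1=\frac J{2d}-\frac\Lambda{4d^2}.$$
They generate the full matrix algebra, since polynomials in $\Lambda$ give all diagonal matrix units and $J$ connects them. The columns $B_0^j\mathbf 1$, $0\le j<d$, have the same span as the columns $\Lambda^j\mathbf 1$, so they form an invertible matrix $W$. By symmetry the rows $\pi B_0^j$ are independent too.

Consider all $A_0,A_1,x$ with
$$A_0e_j=e_{j+1}\ \ (j<d),\qquad(A_0+A_1)e_1=e_1,\qquad x_1=1 .$$
Let $s\in\mathbb R^{d^2}$ list the free entries of $A$, and identify $x$ with its $d-1$ free entries. Put $z=(s,x)$ and $q_z(w)=xA_we_1$. Then $x_j$ is the probability of the prefix $0^{j-1}$.

The model above corresponds to a point $z^0=(s^0,x^0)$. On a small cube $U$ about $z^0$, the data $(xW^{-1},WA_yW^{-1})$, with this fixed $W$, define a positive HMM that depends affinely on $z$ and has law $q_z$.

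Put $T=A_0+A_1$, so that $T(s^0)=e_1x^0$. Let $\sigma(s)$ be the stationary row with $\sigma e_1=1$, and put $R=T-e_1\sigma$. Both are analytic near $s^0$, with $\sigma(s^0)=x^0$ and $R(s^0)=0$. On a small $U$,
$$T^j=e_1\sigma+R^j\quad(j\ge1),\qquad\|R\|\le\tfrac12 . \tag{B.3}$$

We will shrink $U$ finitely many times, independently of $n$; this preserves all earlier estimates. For a quantity $X$, let $\Delta X$ and $\bar X$ be its difference and average at $z,z'$. Let $\mu$ be the left side of (8). We may assume $\Delta s\ne0$.

### B.3 A rank obstruction at one cut

Cut the word after $k$ symbols, where $k\ge d$ and $n-k\ge d$. For $[0,1]$-valued functions $f$ of the past and $g$ of the future, put
$$r_f=\sum_{|u|=k}f(u)\,xA_u,\qquad h_g=\sum_{|v|=n-k}g(v)\,A_ve_1 .$$
Then $\mathbb E_z[fg]=r_fh_g$. Both vectors are uniformly bounded, because $r_fW^{-1}$ and $Wh_g$ have entries in $[0,1]$.

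For $1\le i,j\le d$, let $f_i$ indicate that the past ends in $0^{i-1}$, and let $g_j$ indicate that the future begins with $0^{j-1}$. Then $h_{g_j}=e_j$. Let $F$ have rows $r_{f_i}=xT^{k-i+1}A_0^{i-1}$. By (B.3), on a small $U$ it is close, uniformly in $k$, to the invertible matrix with rows $x^0A_0(s^0)^{i-1}$.

Form the table of expectations of $(f_1,\dots,f_d,f)$ against $(g_1,\dots,g_d,g)$. For the midpoint law, its upper left block is $\bar F$. Since $\overline{XY}=\bar X\bar Y+\frac14\Delta X\Delta Y$, the Schur complement of that block is $\frac14(\Delta r_f-\bar r_f\bar F^{-1}\Delta F)\Delta h_g$.

For a nearest law in $\mathcal H_d^{(n)}$, the table has rank at most $d$, and each entry differs by at most $\mu$. If $\mu$ is below a fixed constant, its upper left block has bounded inverse and its Schur complement vanishes. The Schur complement is Lipschitz on such tables, so
$$\big|(\Delta r_f-\bar r_f\bar F^{-1}\Delta F)\,\Delta h_g\big|\le C\mu . \tag{B.4}$$
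For larger $\mu$, this holds by boundedness.

### B.4 Short horizons

**Lemma B.1.** If $U$ is small enough, then $\mu\ge c|\Delta s|\,|\Delta z|$ for all $n\ge3d$.

*Proof.* Marginalization cannot increase $\mu$, so take $n=3d$ and $k=d+1$. A dot denotes differentiation at $z^0$ in a direction $\dot z=(\dot s,\dot x)$. Put
$$\hat A_y=\begin{pmatrix}A_y&\dot A_y\\0&A_y\end{pmatrix},\qquad\hat T=\hat A_0+\hat A_1 .$$
The upper right block of a product $\hat A_w$ is the derivative of $A_w$. Note that $\dot Te_1=0$ and $\dot xT=0$.

*Invariant subspaces.* Suppose $\dot s\ne0$. We claim that $\mathbb R^d\oplus0$ is the only proper nonzero column space invariant under both $\hat A_y$. This subspace and its quotient are irreducible, so any other would be a graph $\{(Xv,v)\}$ with $A_yX+\dot A_y=XA_y$. Summing over $y$ and applying to $e_1$ gives $TXe_1=Xe_1$, so $Xe_1=\lambda e_1$. For $j<d$ we have $\dot A_0e_j=0$, so $Xe_{j+1}=A_0Xe_j$. Hence $X=\lambda I$ and $\dot A=0$, a contradiction. Dually, the only proper nonzero invariant row space is $0\oplus\mathbb R^d$.

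*The future factor.* Let $G$ have columns $A_ve_1$ for $|v|=2d-1$, and suppose $\dot s\ne0$. The span of the columns $\hat A_v(0,e_1)$ with $|v|\le j$ grows strictly with $j$ until it is invariant. By the claim, it is $\mathbb R^{2d}$ at $j=2d-1$. Since $\hat T$ fixes $(0,e_1)$, words of length exactly $2d-1$ give the same span. Taking upper halves shows that $\dot G$ has rank $d$.

*The past factor.* Put $r_u=xA_u$. Suppose $\dot r_u=r_uF^{-1}\dot F$ for all $|u|=d+1$. We show that $\dot z=0$.

All rows $(r_u,\dot r_u)=(x^0,\dot x)\hat A_u$ lie in the $d$-dimensional space $\Gamma=\{(r,rF^{-1}\dot F)\}$. The row $\omega=(x^0,\dot x)\hat T=(x^0,x^0\dot T)$ is fixed by $\hat T$, because $\dot TT=0$. Summing over initial symbols gives $\omega\hat A_u\in\Gamma$ for all $|u|\le d$. The successive spans of these rows cannot grow $d$ times. So $\Gamma$ contains an invariant row space containing $\omega$. As $\omega\notin0\oplus\mathbb R^d$, the claim forces $\dot s=0$.

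Now $\dot F=0$, so $\dot xA_ue_1=0$ for every $u$ of length $d+1$. Summing over words beginning with $0^{j-1}$ gives $\dot x_j=0$.

*Conclusion.* By compactness of the unit spheres, both derivative statements hold with uniform positive lower bounds. On a small $U$, the $d$th singular value of $\Delta G$ is therefore at least $c|\Delta s|$, and some row $\Delta r_u-\bar r_u\bar F^{-1}\Delta F$ has norm at least $c|\Delta z|$. Apply (B.4) to indicators of single words. □

For any fixed $n_0$, this proves (8) in the range $3d\le n\le n_0$.

### B.5 Long horizons

**Lemma B.2.** If $U$ is small enough and $m$ is large enough, the length-$m$ laws satisfy
$$\mathrm{TV}(q_z,q_{z'})\ge c\big(\min\{1,\sqrt m\,|\Delta s|\}+|\Delta x|\big).$$

*Proof.* The coordinates of $x$ are event probabilities, so $\mathrm{TV}\ge|\Delta x|$.

Put $L=2d-1$ and $\nu_w(s)=\sigma A_we_1$. Let $F_\sigma$ be the invertible matrix with rows $\sigma A_0^{i-1}$. The entries of $F_\sigma$ and $F_\sigma A_y$ are sums of numbers $\nu_w$ with $|w|=L$. Thus $s$ is a Lipschitz function of those numbers, and some such word has $|\Delta\nu_w|\ge c|\Delta s|$.

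Let $N$ count the blocks equal to $w$ among the first $K=\lfloor m/L\rfloor$ disjoint blocks of length $L$. Then
$$\mathbb E_ze^{\mathrm i\lambda N}=x\big(T^L+(e^{\mathrm i\lambda}-1)A_w\big)^Ke_1 .$$
At $(\lambda,s)=(0,s^0)$ the matrix is a rank-one projection. Nearby it decomposes analytically as $\kappa\Pi+\tilde R$, where $\Pi$ is the projection for the simple eigenvalue $\kappa$, $\Pi\tilde R=\tilde R\Pi=0$, and $\|\tilde R\|\le\frac12$. We have $\kappa(0,s)=1$ and $\partial_\lambda\kappa(0,s)=\mathrm i\nu_w$. Hence $\kappa=\exp(\mathrm i\lambda\nu_w+\lambda^2\beta)$ with $\beta(\lambda,s)$ analytic, and
$$\mathbb E_ze^{\mathrm i\lambda N}=\big[(x\Pi e_1)\,e^{K\lambda^2\beta}\big]\,e^{\mathrm iK\lambda\nu_w}+x\tilde R^Ke_1 .$$
For large $K$ and $0\le\lambda\le K^{-1/2}$, the bracket is bounded away from zero. The bracket and the last term are Lipschitz in $z$, uniformly in $K$ and $\lambda$.

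Choose $\lambda=\min\{K^{-1/2},(K|\Delta\nu_w|)^{-1}\}$. The two phases then differ by $\min\{1,\sqrt K|\Delta\nu_w|\}$, so
$$2\,\mathrm{TV}\ge c\min\{1,\sqrt m\,|\Delta s|\}-C|\Delta s|-C|\Delta x| .$$
The ratio of $|\Delta s|$ to this minimum is $\max\{|\Delta s|,m^{-1/2}\}$. So the second term is absorbed for small $U$ and large $m$. The bound $|\Delta x|\le\mathrm{TV}$ absorbs the third. □

*Completion of the proof of Proposition 6.* Shrink $U$ so that Lemma B.2 also applies to the stationary points $(s,\sigma(s))$. Put $m=\lfloor n/4\rfloor$ and cut at $k=2m$.

Let $f$ indicate an event of the first $m$ symbols that attains the TV distance between the length-$m$ laws of $z$ and $z'$. Let $g$ indicate an event of the last $m$ symbols that attains the distance between the two stationary length-$m$ laws. Write $\varphi=\mathbb E_zf$, and let $\psi$ be the stationary mean of $g$. Lemma B.2 gives
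$$|\Delta\varphi|\ge c(a+|\Delta x|),\qquad|\Delta\psi|\ge ca. \tag{B.5}$$

Put $\xi=\sum_{|u|=m}f(u)xA_u$ and $\zeta=\sum_{|v|=m}g(v)A_ve_1$. These vectors are bounded. Telescoping in the HMM coordinates gives $|\Delta\xi|\le Cn|\Delta z|$ and $|\Delta\zeta|\le Cn|\Delta s|$. By (B.3),
$$r_f=\varphi\sigma+\xi R^m,\qquad h_g=\psi e_1+R^{n-3m}\zeta .$$
Set $\eta_n=n2^{-m}$. Equation (B.3) also gives $\Delta F=O(|\Delta s|+\eta_n|\Delta z|)$. Therefore
$$\Delta r_f-\bar r_f\bar F^{-1}\Delta F=(\Delta\varphi)\bar\sigma+O(|\Delta s|+\eta_n|\Delta z|),\qquad \Delta h_g=(\Delta\psi)e_1+O(\eta_n|\Delta s|).$$

Recall that $|\Delta s|=a\max\{|\Delta s|,n^{-1/2}\}$. By (B.5), the two errors are arbitrarily small fractions of $|\Delta\varphi|$ and $|\Delta\psi|$ once $U$ is small and $n\ge n_0(d)$. Since $\bar\sigma e_1=1$, (B.4) yields $C\mu\ge\frac12|\Delta\varphi\,\Delta\psi|$. This proves (8) for $n\ge n_0$, and Lemma B.1 covers the remaining horizons. □

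## C THE QUBIT EXAMPLE

This appendix proves Proposition 7. Vector norms are Euclidean.

### C.1 Three nearby instruments

Encode the symbols $0,1$ as $X=+1,-1$. Put $b=\lceil n^{3/10}\rceil$ and $\gamma=1/b$. With $\Pi_X$ the eigenprojections of the Pauli matrix $Z$, let
$$\mathcal N_X(\rho)=\tfrac{1-\gamma}2\,\rho+\gamma\,\Pi_X\rho\Pi_X .$$
Let $\Phi$ be the unital map that fixes the $y$ Bloch coordinate and acts on $v=(v_x,v_z)^{\mathsf T}$ by $I+\gamma K$, where $K=\left(\begin{smallmatrix}-1&-1\\1&-1\end{smallmatrix}\right)$. It is a rotation followed by dephasing, hence a channel. For $h\in\{-1,0,1\}$, define the instrument
$$\mathcal M^h_X=\Big(\tfrac{1+hX}2\,\Phi+\tfrac{1-hX}2\,\mathrm{Id}\Big)\circ\mathcal N_X .$$
Start each in $I/2$. The target $p_n$ is the law for $h=0$.

For $h=\pm1$, the map of the output $X=-h$ is $\mathcal N_X$. Since $\rho\mapsto\Pi_X\rho\Pi_X$ is idempotent,
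$$\mathcal N_X^2-\mathcal N_X+\tfrac{1-\gamma^2}4\,\mathrm{Id}=0 .$$
The pair $(1,(1-\gamma^2)/4)$ is feasible in (3). So the laws for $h=-1$ and $h=1$ belong to $E_0^{(n)}$ and $E_1^{(n)}$, respectively.

### C.2 The recurrence floors vanish

Put $e=(0,1)^{\mathsf T}$ and $D=\mathrm{diag}(1-\gamma,1)$. From Bloch vector $v$, the output $X$ has probability $(1+\gamma X\,e\cdot v)/2$. The updated vector is
$$v_+=\Big(I+\gamma\tfrac{1+hX}2K\Big)\frac{Dv+\gamma Xe}{1+\gamma X\,e\cdot v}
=v+\gamma Av+\gamma X\Big(e-(e\cdot v)v+\tfrac h2Kv\Big)+O(\gamma^2), \tag{C.1}$$
where $A=K/2-\mathrm{diag}(1,0)$. Always $|v|\le1$ and $v\cdot Av\le-|v|^2/2$.

Run the update $v$ for $h=0$ and the update $v'$ for any $h$ on the target's outputs. These outputs satisfy $|\mathbb E[X\mid\text{past}]|\le\gamma$. Squaring (C.1) gives $\mathbb E|v'_+|^2\le(1-\gamma)\mathbb E|v'|^2+C\gamma^2$, and likewise for $v$. Both second moments are therefore at most $C\gamma$ at all times.

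For $u=v-v'$, (C.1) gives $u_+=u+\gamma Au+\gamma Xy+O(\gamma^2)$, where $y$ is determined by the past and $|y|\le C(|v|+|v'|)$. Hence
$$\mathbb E|u_+|^2\le(1-\gamma)\mathbb E|u|^2+C\gamma^2\,\mathbb E|u|+C\gamma^3\le(1-\gamma/2)\,\mathbb E|u|^2+C'\gamma^3. \tag{C.2}$$
So $\mathbb E|u|^2\le C\gamma^2$. Each step contributes at most $C\gamma^2\,\mathbb E|u|^2$ to the relative entropy between the two laws. The total is at most $Cn\gamma^4\le Cn^{-1/5}$, and Pinsker's inequality proves the first part of (9).

For a given cut, take $h=0$ and reset $v'$ to zero there. The resulting law has independent sides. Just after the reset, $\mathbb E|u|^2\le C\gamma$. By (C.2), the relative entropy is at most $C(\gamma^2+n\gamma^4)$. This proves the assertion about cuts.

### C.3 The two-state distance tends to one

*One block.* Averaged over outputs, the target acts on $v$ by $H=(I+\gamma K/2)D=I+\gamma A+O(\gamma^2)$, and $\|H\|\le1-\gamma/4$. The process is stationary. The exact update in (C.1) gives
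$$\mathbb EX_i=0,\qquad\mathbb E[X_iX_j]=\gamma^2\,e^{\mathsf T}H^{j-i}e\quad(i<j).$$
Index a block of length $2b$ by $-b+1,\dots,b$, and set
$$S_-=\sqrt\gamma\sum_{i=0}^{b-1}X_{-i}H^ie,\qquad S_+=\sqrt\gamma\sum_{j=1}^bX_j(H^{\mathsf T})^je .$$
Then $\mathbb E[S_+S_-^{\mathsf T}]=\gamma\,G_+G_-$, where
$$G_-=\gamma\sum_iH^iee^{\mathsf T}(H^{\mathsf T})^i,\qquad G_+=\gamma\sum_j(H^{\mathsf T})^jee^{\mathsf T}H^j .$$
As $\gamma\to0$, $G_-$ tends to $\int_0^1\exp(tA)\,ee^{\mathsf T}\exp(tA^{\mathsf T})\,dt$, and $G_+$ tends to the same integral with $A$ and $A^{\mathsf T}$ exchanged. Both limits are positive definite, because $e$ is an eigenvector of neither $A$ nor $A^{\mathsf T}$.

Clip each coordinate of $S_\pm$ to $[-L,L]$, where $L=\log(1/\gamma)$. An unclipped coordinate is at most $\gamma^{-1/2}$ in size. Its drift is at most $\sqrt\gamma$, and its $b$ martingale increments are at most $2\sqrt\gamma$. By Azuma's inequality, clipping changes the first and second moments by $O(\gamma^{-1}\exp(-cL^2))=o(\gamma)$.

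The $3\times3$ table of expectations of $(1,S_+)$ against $(1,S_-)$, after clipping, therefore has least singular value at least $c\gamma$. Under any two-state HMM, the same table has rank at most two. Its entries are means of functions bounded by $L^2$. So the target's block law is at distance at least $\eta=c\gamma/L^2$ from $\mathcal H_2^{(2b)}$.

*Many blocks.* Fix any two-state HMM. As its initial distribution varies, its block laws form a segment in $\mathcal H_2^{(2b)}$. By the minimax theorem, there is one $[0,1]$-valued block test $f$, with target mean $\tau$, whose mean is at most $\tau-\eta$ on the entire segment.

Place $r\ge cn\gamma/L^2$ blocks in the word, separated by gaps of length $\lceil L^2/\gamma\rceil$. Under the HMM, the mean of $f$ on a block, conditional on the earlier blocks, is at most $\tau-\eta$. Under the target, the conditional Bloch vector after a gap has norm at most $\exp(-L^2/4)=o(\eta)$. The conditional mean is then at least $\tau-\eta/3$.

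Compare the average of $f$ over the blocks with $\tau-2\eta/3$. By Azuma's inequality, this distinguishes the two laws with each error probability at most $\exp(-cr\eta^2)$. Their distance is therefore at least
$$1-2\exp(-cn\gamma^3/L^6)\ \ge\ 1-\exp(-n^{1/11})$$
for large $n$, uniformly over the HMM. This completes the proof of Proposition 7. □
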